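# Testing Self-Reducible Samplers with Support-Dependent Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Chakraborty, Pote, Sarkar and Sen estimate the variation distance between an unknown and a known self-reducible sampler on $\{0,1\}^n$, within error $\zeta$, from $\widetilde O(n^2/\zeta^4)$ subcube conditional samples. Price, Tian, Xun and Zhu reduced this to $\widetilde O(n^2/\zeta^2)$, and $\Omega(n/\log n)$ samples are necessary in the worst case. We give an estimator whose cost is governed by the solution space instead of the dimension, and can be far below that worst-case barrier.

For samplers of $k$-element sets, such as perfect matchings or spanning trees, it uses $\widetilde O(k/\zeta^2)$ queries, with only polylogarithmic dependence on $n$. For the linear extensions $\mathcal L(\Pi)$ of a poset $\Pi$ it uses $\widetilde O(\log|\mathcal L(\Pi)|/\zeta^2)$ queries, which is optimal up to logarithms for **every** poset. For an arbitrary solution set it uses $\widetilde O(\mathfrak s/\zeta^2)$ queries, where $\mathfrak s\le n$ is the star number. For every solution set, this characterizes the worst-case cost over its projections. Both samplers may be unknown. If one is known, the queries to the other are non-adaptive.

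## 1 Introduction

Fast combinatorial samplers often come without a proof of correctness, and their output spaces are too large for ordinary statistical tests. Self-reducibility offers a way in: by restricting the input, a tester obtains samples from conditional distributions. Bhattacharyya et al. [BCPSS24] used this to estimate the distance between two samplers with $\widetilde O(n^2/\zeta^4)$ queries. Their motivating examples were perfect matchings and linear extensions.

In both examples the encoding length $n$ overstates the size of a solution. A perfect matching of $K_{k,k}$ has $k$ edges but occupies $k^2$ bits. A linear extension occupies one bit per incomparable pair. The known lower bound $\Omega(n/\log n)$ concerns distributions on the whole cube and says nothing about these spaces. So we ask: *what does distance estimation cost on a given solution space?*

We prove one general upper bound and show that it answers this question, up to logarithms, in three settings: sets of a fixed size, the linear extensions of any poset, and the projections of any solution set.

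**Organization.** Section 2 gives definitions, and Section 3 states the results and reviews earlier work. Sections 4 and 5 describe the estimator and the tester. Section 6 treats the applications and lower bounds. The full analysis of the estimator is in the supplementary material.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The notation $\widetilde O$ hides powers of $\log n$, $\log(1/\zeta)$ and $\log(1/\delta)$.

**Samplers and estimators.** We identify a sampler on a fixed input with its output distribution. Self-reducibility means *subcube access*: a query fixes any set of coordinates and returns an independent sample from the conditional distribution. If the subcube has mass zero, the answer may follow any law that depends only on the query.

A *$(\zeta,\delta)$-estimator* returns
$$d_{\rm TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$$
within $\pm\zeta$ with probability at least $1-\delta$.

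**Schemes.** The following definition describes how a solution can be identified in a few stages.

**Definition.** Let $\Omega\subseteq\{0,1\}^n$, $1\le k\le n$ and $R\ge1$. A *$(k,R)$-scheme* on $\Omega$ is a tree of depth at most $R$ whose nodes, called *cells*, are nonempty subsets of $\Omega$. The root is $\Omega$. Each internal cell $C$ has a ground set $U_C$ of size at most $2n$, an integer $k_C\le k$, and a map $\sigma_C$ from $C$ to the $k_C$-subsets of $U_C$. We require that:

1. the children of $C$ are the nonempty fibres of $\sigma_C$;
2. for $T\subseteq U_C$ with $|T|>k_C$, the set $C_T=\{y\in C:\sigma_C(y)\subseteq T\}$ is empty or is the intersection of $\Omega$ with a designated subcube.

The scheme *isolates* $A\subseteq\Omega$ if $\{x\}$ is a leaf for every $x\in A$.

We build schemes from three moves. The first two apply to any cell that is the intersection of $\Omega$ with a subcube.

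- **Read** a set $S$ of at most $k$ coordinates. Take $U_C=S\times\{0,1\}$ and $\sigma_C(y)=\{(i,y_i):i\in S\}$.
- **Check** equality with one string, producing leaves. Take $|U_C|=2$ and $k_C=1$. Condition 2 then concerns only $C$ itself.
- **Delete.** If all strings of $\Omega$ have weight $k$, take $U_\Omega=[n]$ and let $\sigma_\Omega(y)$ be the set of ones of $y$.

**Linear extensions.** As in [BCPSS24], a linear extension of a poset $\Pi$ is encoded by one bit for each of the $n$ incomparable pairs. Let $w(\Pi)$ be the number of elements outside a longest chain. Section 6 shows that
$$w(\Pi)\le\log_2|\mathcal L(\Pi)|\le 2w(\Pi)\log_2(n+1).$$

**Star number** [HY15]. For $A\subseteq\{0,1\}^n$, let $\mathfrak s(A)$ be the largest $s$ for which there are coordinates $i_1,\dots,i_s$ and strings $x^0,\dots,x^s\in A$ such that, among these coordinates, $x^j$ differs from $x^0$ exactly at $i_j$. Projecting $A$ onto a subset of the coordinates does not increase $\mathfrak s$.

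## 3 Our Results

**Theorem 1.** *Let $P,Q$ be distributions on $\Omega\subseteq\{0,1\}^n$. Suppose we are given a $(k,R)$-scheme on $\Omega$ that isolates the support of at least one of them. For all $\zeta,\delta\in(0,1)$ there is a $(\zeta,\delta)$-estimator making*
$$O\!\left(\frac{R^2k}{\zeta^2}\,\log^{11}\frac{4nR}{\zeta}\,\log\frac2\delta\right)$$
*subcube queries. Both distributions may be unknown, in which case the queries form two batches. If one is known, the queries to the other are non-adaptive.*

The scheme restricts only the supports. Probabilities and correlations are arbitrary.

**Theorem 2.** *The distance can be estimated with the following numbers of queries.*

*(a) $\widetilde O(k/\zeta^2)$, if both samplers output strings of weight $k\ge1$. The queries only fix coordinates to zero.*

*(b) $\widetilde O(w(\Pi)/\zeta^2)$, if one sampler outputs linear extensions of a poset $\Pi$ that is not a chain. The other sampler is arbitrary.*

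*(c) $\widetilde O(\mathfrak s(A)/\zeta^2)$, if one sampler is supported on a given set $A$ with $|A|\ge2$. The other sampler is arbitrary.*

Part (c) needs no hypothesis beyond subcube access and a known reference: take $A$ to be the reference's support. Since $\mathfrak s(A)\le n$, the cost never exceeds $\widetilde O(n/\zeta^2)$.

**Theorem 3.** *Let $\zeta$ be below an absolute constant and let $\delta\le1/3$. In each case below, a $(\zeta,\delta)$-estimator for distributions on the stated set needs $\Omega\big(s/(\zeta^2\log 2s)\big)$ queries, even if it is adaptive and one distribution is known.*

*(a) The weight-$k$ strings with $n\ge2k$, the perfect matchings of $K_{k,k}$, or the spanning trees of $K_{k+1}$, where $s=k\ge2$.*

*(b) The set $\mathcal L(\Pi)$, for every poset $\Pi$ that is not a chain, where $s=w(\Pi)$.*

*(c) Some projection of $A$, for every $A$ with $|A|\ge2$, where $s=\mathfrak s(A)$.*

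**What is new.**

- *The cost follows the solution space.* On perfect matchings of $K_{k,k}$, and on all orderings of $k$ elements, it is $\widetilde\Theta(\sqrt n/\zeta^2)$. On sets of constant size it is polylogarithmic in $n$. Improving the bound for the whole cube cannot give these rates, because they lie below its lower bound.
- *Fixed size is the relevant property.* Strings of weight *at most* one already need $\widetilde\Omega(n/\zeta^2)$ queries, by Lemma 5. So matchings and perfect matchings of $K_{k,k}$ have different complexities, $\widetilde\Theta(k^2/\zeta^2)$ and $\widetilde\Theta(k/\zeta^2)$.
- *No probabilities are evaluated.* A reference sampler suffices, with no model counter.

### 3.1 Related Works

Conditional sampling was introduced in [CFGM16, CRS15], and subcube conditioning was developed in [BC18]. For two unknown distributions, Kumar, Meel and Pote [KMP25] obtained $\widetilde O(n^3/\zeta^5)$ queries and Adar [A25] obtained $O(n^2/\zeta^4)$.

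The closest work, and the best published bound we know, is the $O(n^2\zeta^{-2}\log^2(1/\zeta))$ estimator of Price, Tian, Xun and Zhu [PTXZ26]. Like [BCPSS24], it needs only prefix conditioning. Prefix algorithms can be run along any binary tree of admissible conditions [A25, Section 3], at a cost quadratic in its depth. On permutations of $k$ elements this gives $\widetilde O(k^2/\zeta^2)$, against our $\widetilde O(k/\zeta^2)$. The case $k=1$ of Theorem 2(a) is the unrestricted conditional model, where polylogarithmic and better bounds are known [CRS15, AFL25].

Several ingredients are borrowed:

- Our outer loop is multilevel Monte Carlo [G08], which [PTXZ26] applied to this problem.
- Averaging a chain rule over random orders appears in [UML14], and random truncation of a series in [RG15].
- Our deletion process is a discrete relative of negative-fields localization [CE22].
- Lemma 7 is a multi-overlap concentration bound in the spirit of [BP22]. Its second half uses the potential argument of the pinning lemma [M08, RT12].
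- The product in Lemma 11 is a betting argument as in [WR24].
- Theorem 2(b) uses the longest-chain idea from sorting under partial information [HR24], and Theorem 2(c) adapts the net argument of [HY15].
- The lower bounds are reductions from [CJKL22].

## 4 Estimator of Self-reducible Samplers

The estimator $\mathsf{DeleteEst}$ has two subroutines, $\mathsf{Ratio}$ and $\mathsf{Probe}$. For a sufficiently large absolute constant $c$, set
$$\ell=\lceil\log_2(c/\zeta^2)\rceil,\qquad H=\sum_{m=1}^{2n}\frac1m,\qquad J=RH,$$
$$B=\lceil kJ2^\ell\rceil,\qquad H'=\sum_{t=1}^{B}\frac1t,\qquad V=k(H+H')H'.$$
Every call uses fresh randomness.

**Algorithm 1: $\mathsf{DeleteEst}$**

1. For each $j=1,\dots,\ell$, draw $\ell\,2^{\ell-j}$ samples $x\sim P$. Let $A_j$ be the average over them of $\mathsf{Ratio}(x,2^{-j})-\mathsf{Ratio}(x,2^{1-j})$, where $\mathsf{Ratio}(x,1)=0$.
2. Return $1-\sum_jA_j$.

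**Algorithm 2: $\mathsf{Ratio}(x,\gamma)$**

1. Set $\lambda=4JVH'\gamma^{-1}\log(2/\gamma)$, $\ \theta=1/(4\lambda H')$ and $\nu=\lceil J\theta^{-1}\log(2/\gamma)\rceil$.
2. For $j=1,\dots,\nu$, let $(X_j,Y_j)=\mathsf{Probe}(x)$ and $Z_j=Y_j-X_j$.
3. Set $\widehat G=\frac J\nu\sum_j(Z_j+\theta Z_j^2)$.
4. If some $Y_j>\lambda$, *abort* and return $0$. Otherwise return $\min\{1,\exp(-\widehat G)\}$.

**Algorithm 3: $\mathsf{Probe}(x)$**

1. Independently choose $i\in[R]$ uniformly, $m\in[2n]$ with probability $\frac1{mH}$, and an integer $t\ge1$ with probability $\frac1{t(t+1)}$.
2. Let $C$ be the $i$-th internal cell containing $x$, and let $S=\sigma_C(x)$. If there is no such cell, or $m>|U_C|-k_C$, or $t>B$, return $(0,0)$.
3. Let $T$ be the union of $S$ and a uniform $m$-subset of $U_C\setminus S$.
4. Query each of $P$ and $Q$ on $C_T$, $t$ times. Apply $\sigma_C$ to the answers, obtaining sets $y^1,\dots,y^t$ from $P$ and $z^1,\dots,z^t$ from $Q$. For an answer outside $C_T$, use the first $k_C$ elements of $T$.
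5. Return $X=(t+1)\big|\bigcap_jy^j\setminus S\big|$ and $Y=(t+1)\big|\bigcap_jz^j\setminus S\big|$.

### 4.1 High-level Technical Overview

Consider distributions on $k$-sets. Delete the elements outside a sample $x$ in random order. Then $P(x)$ is the product of the numbers $1-p_e$, where $p_e$ is the conditional inclusion probability of $e$ just before its deletion.

Now $-\log(1-p_e)=\sum_tp_e^t/t$, and $p_e^t$ is the probability that $e$ lies in $t$ independent samples. One intersection therefore accounts for every element that could be deleted next. As a result, $J(Y-X)$ is a nearly unbiased estimate of $\log(P(x)/Q(x))$, at logarithmic expected cost.

The main step is to show that $Y-X$ has second moment $\widetilde O(k)$ under the measure $\min\{P,Q\}$. There are two sources of variance. Sampling noise is small on average because strong correlations make the martingales $p_e$ move, and their total movement is bounded in terms of $k$. Noise from the choice of $T$ is small because the two deletion processes rarely disagree much on points that are likely under both distributions.

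These bounds say nothing about points with $Q(x)\ll P(x)$. For those points it is enough not to underestimate the log-ratio. The abort rule and the quadratic term in $\widehat G$ ensure this for every $x$.

## 5 From Estimator to Tester

**Corollary 4.** *Under the hypotheses of Theorem 1, one can distinguish $d_{\rm TV}(P,Q)\le\varepsilon$ from $d_{\rm TV}(P,Q)\ge\eta>\varepsilon$, with probability $1-\delta$, using $\widetilde O(R^2k/(\eta-\varepsilon)^2)$ queries.*

*Proof.* Estimate the distance with $\zeta=(\eta-\varepsilon)/3$, and accept if the estimate is below $(\eta+\varepsilon)/2$. An accurate estimate falls on the correct side in both cases. ∎

## 6 Applications and Lower Bounds

### 6.1 Proof of Theorem 2

We construct a scheme in each case and apply Theorem 1.

**(a)** The Delete move is a $(k,1)$-scheme that isolates every weight-$k$ string.

**(b)** Take $\Omega=\{0,1\}^n$, fix a longest chain, and write $w=w(\Pi)$. Each of the $w$ other elements is incomparable with a nonempty interval of the chain, of length at most $n$. In particular $w\le n$.

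Locate these elements in the chain by parallel binary searches. Then sort them among themselves with Batcher's network [B68], which has depth $O(\log^2 2w)$. Each round makes at most $w$ comparisons, and each comparison is either decided by $\Pi$ or is one coordinate. So each round is a Read move, and the procedure is defined on all strings.

The outcomes determine a linear extension, so each resulting cell contains at most one. A Check move isolates it. This gives a $(w,O(\log^2 2n))$-scheme. The same description shows that $|\mathcal L(\Pi)|\le(n+1)^w\,w!\le(n+1)^{2w}$.

**(c)** Take $\Omega=\{0,1\}^n$ and $s=\mathfrak s(A)$. A *trace* is a nonempty intersection of $A$ with a subcube. Consider a minimal partial assignment defining a trace, and a point $x^0$ of that trace. By minimality, for each assigned coordinate some point of $A$ violates the assignment there and nowhere else. So at most $s$ coordinates are assigned, and there are at most $(2n+1)^s$ traces.

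Call a coordinate *free* in a trace if it is not constant on it. Suppose the trace of the current cell has free set $D\ne\emptyset$. Draw $\lceil s\log_2(2n+1)\rceil+1$ independent uniform coordinates from $D$. By a union bound, some outcome meets the free set of every trace having more than $|D|/2$ free coordinates in $D$. Read the coordinates of that outcome.

The free set of a child's trace lies in $D$ and avoids the coordinates read, so it has size at most $|D|/2$. After $\lfloor\log_2n\rfloor+1$ rounds, each cell contains at most one point of $A$, and a Check move isolates it. This gives an $(O(s\log 2n),O(\log 2n))$-scheme. ∎

### 6.2 Proof of Theorem 3

We use the following case of [CJKL22, Theorem 1.1 and Corollary 3.2]. Let $v$ be an unknown distribution on $[s]$ and let $u$ be uniform. For large $s$ and $\varepsilon$ below an absolute constant, distinguishing $\|v-u\|_1\le\varepsilon$ from $\|v-u\|_1\ge2\varepsilon$ with probability $4/5$ takes $\Omega(s/(\varepsilon^2\log s))$ independent samples.

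**Lemma 5.** *Suppose $x^0,\dots,x^s\in A$ and the sets $\{i:x^j_i\ne x^0_i\}$, for $j\in[s]$, are nonempty and pairwise disjoint. Then estimating the distance between distributions on $A$ needs $\Omega(s/(\zeta^2\log2s))$ queries, even if one is known.*

*Proof.* Let $P_v$ give mass $1/2$ to $x^0$ and mass $(v_j+1/s)/4$ to $x^j$. Then $d_{\rm TV}(P_v,P_u)=\|v-u\|_1/8$.

A subcube that excludes $x^0$ contains at most one $x^j$. Its answer therefore does not depend on $v$, if null subcubes are answered uniformly. A subcube that contains $x^0$ has mass at least $1/2$, so rejection sampling answers it with at most two samples of $v$ in expectation.

Take $\varepsilon=24\zeta$. After constant amplification and truncation by Markov's inequality, a $q$-query estimator solves the cited problem with $O(q)$ samples.

For bounded $s$, use distributions on $\{x^0,x^1\}$. A query reveals at most one toss of a coin whose bias must be estimated, so $\Omega(\zeta^{-2})$ queries are needed. ∎

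It remains to find such points.

**(a)** For weight-$k$ strings, use $k$ disjoint swaps of a one with a zero. For perfect matchings, use $\lfloor k/2\rfloor$ disjoint alternating 4-cycles. For spanning trees, start from the star centred at $0$, choose $\lfloor k/2\rfloor$ disjoint pairs $\{a,b\}$ of leaves, and replace edge $0b$ by $ab$.

**(b)** Group the elements by the length of the longest chain ending at them. The groups are antichains, and their sizes satisfy $\sum_i(n_i-1)=w(\Pi)$. Listing the groups in order gives a linear extension with $w(\Pi)$ adjacent pairs inside groups. Swapping one such pair gives another extension and changes only that pair's coordinate. This also shows that $|\mathcal L(\Pi)|\ge\prod_in_i!\ge2^{w(\Pi)}$.

**(c)** Project onto the coordinates of a largest star. ∎

## 7 Conclusion

We have determined the cost of distance estimation, up to logarithms, for fixed-size sets, for the linear extensions of every poset, and for the projections of every solution set.

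**Limitations.** We assume exact conditioning on general subcubes. If a sampler can be restricted only along one fixed prefix order, Theorem 1 applies with $k=1$ and $R=n$, and does not improve on [PTXZ26]. The lower bounds use non-uniform references, so a uniform reference may be easier. The star number can overestimate the cost for an unprojected set, and we do not construct the scheme of Theorem 2(c) efficiently. The estimators in parts (a) and (b) run in polynomial time. We have not optimized the logarithms or run experiments.

---

# SUPPLEMENTARY MATERIAL

## A The Deletion Chain and Useful Facts

We repeatedly use the inequality
$$\beta(1-v)v^{\beta-1}\le1\qquad(\beta\ge1,\ 0\le v\le1).\tag{1}$$

Fix an internal cell $C$. Until the end of Section B.1, write $U=U_C$, $k=k_C$ and $M=|U|-k$, and let $x$ denote a $k$-subset of $U$.

For $|T|>k$, let $P_T$ be the law of a set $y^j$ in step 4 of $\mathsf{Probe}$. If $C_T$ is empty or $|T|=k$, let $P_T$ be any law on the $k$-subsets of $T$. Put
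$$p_e=p_e(T)=\Pr_{y\sim P_T}[e\in y],\qquad a_e=1-p_e.$$
Define $Q_T$, $q_e$ and $b_e=1-q_e$ in the same way. Even on null subcubes,
$$\sum_{e\in T}p_e=\sum_{e\in T}q_e=k,\qquad\sum_{e\in T}a_e=\sum_{e\in T}b_e=|T|-k.\tag{2}$$

The *deletion chain* towards $x$ starts at $T_M=U$. It moves to $T_{m-1}=T_m\setminus\{e_m\}$, where $e_m$ is uniform in $T_m\setminus x$, and ends at $T_0=x$. Given $x$ and $m$, the set $T_m$ has the law used in $\mathsf{Probe}$. For a function $F(x,T)$ and a measure $\mu$, write
$$\langle F\rangle_x=\sum_{m=1}^M\frac1m\,\mathbb E[F(x,T_m)\mid x],\qquad\langle F\rangle_\mu=\sum_x\mu(x)\langle F\rangle_x.$$
Because $e_m$ is uniform among $m$ elements,
$$\Big\langle\sum_{e\in T\setminus x}f(e,x,T)\Big\rangle_x=\mathbb E\Big[\sum_{m=1}^Mf(e_m,x,T_m)\,\Big|\,x\Big].\tag{3}$$

For the rest of this section and Section B.1, assume that $C$ has positive mass under both samplers. Let $P,Q$ denote the laws of $\sigma_C$ conditioned on $C$. Along every path, the chain rule gives
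$$P(x)=\prod_ma_{e_m}(T_m).\tag{4}$$
This includes the case $P(x)=0$, since the first step into a null set contributes a zero factor.

Suppose $x\sim P$, and let $\mathcal F_m$ be generated by $T_M,\dots,T_m$. Every path to $x$ has probability $P(x)/M!$. So, given $\mathcal F_m$, the set $x$ has law $P_{T_m}$, and each $e\in T_m$ is deleted next with probability $a_e/m$. Hence
$$p_{e,m}:=p_e(T_m)=\Pr[e\in x\mid\mathcal F_m]$$
is a martingale as $m$ decreases.

## B Analysis of the Estimator

### B.1 Concentration in One Cell

Let $I=\lceil\log_2(M+1)\rceil$, and note that $I=O(H)$.

**Lemma 6.** *Let $\beta\ge1$. Suppose $g(0)=0$ and $|g(v)-g(v')|\le|v^\beta-v'^\beta|$ on $[0,1]$. Then*
$$\Big\langle\operatorname{Var}_{y\sim P_T}\sum_{e\in y}g(p_e)\Big\rangle_P\le\frac{16I^2k}{\beta}.$$

*Proof.* Set $p_{e,m}=0$ for $m>M$, and let $u^m_e=g(p_{e,m})$. At $T=T_m$, the variance in the statement equals $\operatorname{Var}\big(\sum_{e\in T_m\setminus x}u_e^m\mid\mathcal F_m\big)$.

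*Step 1: weights fixed earlier give small variance.* Let $m\ge1$, $h\ge0$ and $m+h\le M$. Let $\omega\in\mathbb R^U$ be $\mathcal F_{m+h}$-measurable. We claim that
$$\mathbb E\operatorname{Var}\Big(\sum_{e\in T_m\setminus x}\omega_e\,\Big|\,\mathcal F_m\Big)\le\frac{4m}{h+1}\,\mathbb E\sum_{e\notin x}\omega_e^2.\tag{5}$$
For $h=0$ this is Cauchy–Schwarz.

For $h\ge1$, predict the sum by the $\mathcal F_m$-measurable quantity $\frac mh\sum_{e\in T_{m+h}\setminus T_m}\omega_e$. Given $x$ and $\mathcal F_{m+h}$, the deleted elements form a uniform $h$-subset of the $m+h$ elements of $T_{m+h}\setminus x$. By the variance formula for sampling without replacement, the mean squared prediction error is at most
$$\frac{m(m+h)}{h(m+h-1)}\sum_{e\notin x}\omega_e^2\le\frac{2m}{h}\sum_{e\notin x}\omega_e^2.$$
This proves (5).

*Step 2: the weights move slowly.* For $v,v'\in[0,1]$ we have
$$(1-v')(v'^\beta-v^\beta)^2\le4\int_v^{v'}(z^\beta-v^\beta)\,dz.\tag{6}$$
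If $v'\ge v$, write the square as $\int_v^{v'}2(z^\beta-v^\beta)\beta z^{\beta-1}dz$, and use $1-v'\le1-z$ and (1).

If $v'<v$, put $\Delta=v^\beta-v'^\beta$. The integral is at least $(v-v')\Delta/2$, by convexity of $z^\beta$. By (1),
$$(1-v')\Delta\le(1-v)\beta v^{\beta-1}(v-v')+(v-v')\le2(v-v').$$
Together these give (6).

The integral in (6) equals $\frac{v'^{\beta+1}-v^{\beta+1}}{\beta+1}-v^\beta(v'-v)$. Take $v=p_{e,m+h}$ and $v'=p_{e,m}$, with $h\ge1$. The last term has mean zero, either by the martingale property or because $v=0$. Also $1-v'=\Pr[e\notin x\mid\mathcal F_m]$. With $\Phi_m=\mathbb E\sum_ep_{e,m}^{\beta+1}\in[0,k]$, we obtain
$$\sum_{m=1}^M\mathbb E\sum_{e\notin x}(u_e^m-u_e^{m+h})^2\le\frac4{\beta+1}\sum_{m=1}^M(\Phi_m-\Phi_{m+h})\le\frac{4hk}\beta.\tag{7}$$

*Step 3: sum over time scales.* For $m\ge1$,
$$u^m=\sum_{i=0}^{I-1}\big(u^{m+2^i-1}-u^{m+2^{i+1}-1}\big).$$
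The $i$-th term is zero if $m+2^i-1>M$, and is $\mathcal F_{m+2^i-1}$-measurable otherwise. The variance of a sum of $I$ terms is at most $I$ times the sum of their variances. Apply (5) with $h=2^i-1$, sum over $m$ with weights $1/m$, and apply (7) with $h=2^i$. The total is at most
$$I\sum_{i<I}\frac4{2^i}\cdot\frac{4\cdot2^ik}{\beta}=\frac{16I^2k}\beta.\qquad∎$$

**Lemma 7.** *Given $T$, let $x,y^1,\dots,y^t$ be independent with law $P_T$, and let $r=|\bigcap_jy^j\setminus x|$. Then $\langle\operatorname{Var}(r\mid T)\rangle_P=O(I^2k/t)$.*

*Proof.* Elements with $p_e\in\{0,1\}$ never contribute to $r$, so we omit them from the double sums. Let $c_{ef}$ be the covariance of the indicators of $e\in y$ and $f\in y$ under $P_T$. Then
$$\operatorname{Var}(r\mid T)=\sum_{e,f}\Big[(a_ea_f+c_{ef})(p_ep_f+c_{ef})^t-a_ea_f(p_ep_f)^t\Big].$$
Expand each summand in powers of $c_{ef}$.

*Terms of degree one.* These sum to
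$$\operatorname{Var}\sum_{e\in y}p_e^t+t\operatorname{Var}\sum_{e\in y}a_ep_e^{t-1}.$$
Lemma 6 with $\beta=t$ handles the first variance. If $t=1$, the second equals the first because $|y|=k$.

If $t\ge2$, let $\beta=t/2$ and $g(v)=(1-v)v^{t-1}$. By (1),
$$|g'(v)|\le t(1-v)v^{t-2}+v^{t-1}\le3v^{\beta-1}.$$
So Lemma 6 applies to $\beta g/3$, and the second term contributes $O(I^2k/t^2)$.

*Terms of higher degree.* For $t=1$ the only such term is $c_{ef}^2$. For $t\ge2$, the expansion has nonnegative coefficients, and $|c_{ef}|\le\bar c:=\sqrt{a_ep_ea_fp_f}$. By Cauchy–Schwarz, $a_ea_f+\bar c\le\sqrt{a_ea_f}$ and $p_ep_f+\bar c\le\sqrt{p_ep_f}$. So the terms of degree at least two sum to at most
$$\frac{c_{ef}^2}{\bar c^{\,2}}(a_ea_f+\bar c)(p_ep_f+\bar c)^t\le c_{ef}^2\frac{(p_ep_f)^{t/2-1}}{\sqrt{a_ea_f}}\le\frac{c_{ef}^2}2\Big(\frac{p_e^{t-2}}{a_f}+\frac{p_f^{t-2}}{a_e}\Big).$$
With $\tau=\max\{t,2\}$, the total in both cases is at most $\sum_{e,f}p_e^{\tau-2}c_{ef}^2/a_f$.

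The element $f$ is deleted with probability $a_f/m$, and its deletion changes $p_e$ by $-c_{ef}/a_f$. Therefore
$$\Big\langle\sum_{e,f}p_e^{\tau-2}\frac{c_{ef}^2}{a_f}\Big\rangle_P=\sum_{m=1}^M\sum_e\mathbb E\big[p_{e,m}^{\tau-2}(p_{e,m-1}-p_{e,m})^2\big].\tag{8}$$
Finally,
$$v'^\tau-v^\tau-\tau v^{\tau-1}(v'-v)=(v'-v)^2\sum_{j=0}^{\tau-2}(j+1)v^jv'^{\tau-2-j}\ge(\tau-1)v^{\tau-2}(v'-v)^2.$$
Substitute $v=p_{e,m}$ and $v'=p_{e,m-1}$, take expectations and telescope. This bounds (8) by $k/(\tau-1)\le2k/t$. ∎

**Lemma 8.** *Let $\mu=\min\{P,Q\}$ and $D_t=\sum_{e\in T\setminus x}(q_e^t-p_e^t)$. Then $\langle D_t^2\rangle_\mu=O(k\log(2t)/t)$.*

*Proof.* Let $\mathbb E_\mu$ denote integration over paths with weights $\mu(x)/M!$. By (4), a path has weight at most $\prod_m\sqrt{a_{e_m}b_{e_m}}/m$. Let $\kappa(\cdot\mid T)$ be any probability distribution on $T$, for each $T$. The products $\prod_m\kappa(e_m\mid T_m)$ sum to one over all paths, so
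$$\mathbb E_\mu\prod_m\frac{m\,\kappa(e_m\mid T_m)}{\sqrt{a_{e_m}b_{e_m}}}\le1.\tag{9}$$
The denominators are positive on paths of positive weight.

*Case $t=1$.* Let $\chi_m=\frac1{2m}\sum_{e\in T_m}(\sqrt{a_e}-\sqrt{b_e})^2$. By (2), $\sum_{e\in T_m}\sqrt{a_eb_e}=m(1-\chi_m)$. Choose $\kappa$ proportional to $\sqrt{a_eb_e}$ wherever this sum is positive. Then (9) gives $\mathbb E_\mu\prod_m(1-\chi_m)^{-1}\le1$, and hence $\mathbb E_\mu\sum_m\chi_m\le1$.

By (2) again, $D_1=\sum_{e\in x}(p_e-q_e)$. Thus
$$D_1^2\le k\sum_{e\in T_m}(a_e-b_e)^2\le8km\chi_m,$$
and $\langle D_1^2\rangle_\mu\le8k$.

*Case $t\ge2$.* Let $\xi_e=|a_e-b_e|/(a_e+b_e)$, with $0/0=0$, and let $W=\sum_m\xi_{e_m}(T_m)^2$. Choose $\kappa=(a_e+b_e)/(2m)$. Each factor in (9) is then $(1-\xi_{e_m}^2)^{-1/2}$, so
$$\mathbb E_\mu\exp(W/2)\le1.\tag{10}$$

We claim that $|q_e^t-p_e^t|\le6\xi_e\max\{p_e,q_e\}^{t/2}$. This is immediate if $\xi_e\ge1/3$. Otherwise, say $q_e\ge p_e$. Then $a_e\le2b_e$, so $q_e-p_e\le3\xi_eb_e$. By (1) with $\beta=t/2$,
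$$q_e^t-p_e^t\le3\xi_e\,t(1-q_e)q_e^{t-1}\le6\xi_eq_e^{t/2}.$$

Cauchy–Schwarz and (3) now give $\langle D_t^2\rangle_\mu\le36\,\mathbb E_\mu[KW]$, where
$$K=\max_m\sum_{e\notin x}\big(p_e(T_m)^t+q_e(T_m)^t\big)\le2k.$$

To bound the integral of $K$, take $x\sim P$ and stop the martingale $p_{e,m}$ when it first reaches $[v,1]$, for $0<v<1$. At that time the conditional odds of $e\notin x$ are at most $(1-v)/v$. Hence
$$\Pr\big[e\notin x,\ \max_mp_{e,m}\ge v\big]\le\frac{1-v}v\Pr[e\in x].$$
Sum over $e$ and integrate against $tv^{t-1}dv$ to get $\mathbb E\sum_{e\notin x}\max_mp_{e,m}^t\le k/(t-1)$. The same holds for $Q$, so $\mathbb E_\mu K\le2k/(t-1)$.

Since $W\le2\log t+\frac2t\exp(W/2)$, inequality (10) gives
$$\mathbb E_\mu[KW]\le\frac{4k\log t}{t-1}+\frac{4k}t.\qquad∎$$

### B.2 Correctness of $\mathsf{Probe}$

We return to the whole scheme. The algorithm uses a sample only through its leaf. From now on, $x$ denotes a leaf, $P(x)$ and $Q(x)$ are its masses, and $\mu(x)=\min\{P(x),Q(x)\}$. Each leaf is a singleton or is null under one of the samplers. Therefore
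$$\sum_x\mu(x)=1-d_{\rm TV}(P,Q).\tag{11}$$

For $(X,Y)=\mathsf{Probe}(x)$, put
$$Z=Y-X,\qquad G(x)=J\,\mathbb E[Z\mid x],\qquad\psi(x)=\min\{1,\exp(-G(x))\}.$$

**Lemma 9.** $\ \sum_x|P(x)\psi(x)-\mu(x)|\le6\cdot2^{-\ell}$.

*Proof.* Let $F(p)=\exp(-\sum_{t\le B}p^t/t)$. Then $F(p)\ge1-p$, and so
$$F'(p)=-F(p)\sum_{t=0}^{B-1}p^t\le-(1-p^B).$$
Integrating gives
$$1-p\le F(p)\le1-p+p/B.\tag{12}$$

Define $\widetilde P(x)=\exp(-J\,\mathbb E[X\mid x])$, and define $\widetilde Q$ from $Y$ in the same way. Concatenate the deletion chains of the internal cells above $x$. By (3),
$$\log\widetilde P(x)=\mathbb E\Big[\sum_{\rm steps}\log F\big(p_{e_m}(T_m)\big)\,\Big|\,x\Big].$$
The chain rule (4) holds for every concatenated path, including paths through null cells. So (12) gives $\widetilde P\ge P$.

By Jensen's inequality, $\widetilde P(x)$ is at most the sum, over paths to $x$, of $\prod_{\rm steps}F(p_{e_m})/m$. By (2) and (12), the factors available at any one step sum to at most $1+k/(mB)$. Summing over all paths gives
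$$\sum_x\widetilde P(x)\le\exp(kRH/B)\le1+2\cdot2^{-\ell}.$$
The same statements hold for $\widetilde Q$.

Since $\widetilde P\psi=\min\{\widetilde P,\widetilde Q\}$, we have $|P\psi-\mu|\le2(\widetilde P-P)+(\widetilde Q-Q)$ pointwise. Summing proves the lemma. ∎

**Lemma 10.** *Let $\lambda\ge4k$. Then:*

*(a) $\sum_x\mu(x)\,\mathbb E[Z^2\mid x]=O(V)$;*

*(b) $\sum_x\mu(x)\Pr[Y>\lambda\mid x]=O(V/\lambda^2)$;*

*(c) for every $x$, $\ \mathbb E[Y\mathbf 1_{Y>\lambda}\mid x]\le4\lambda H'\Pr[Y>\lambda\mid x]$.*

*Proof.* Cells that are null under either sampler carry no $\mu$-mass. For any other cell $C$, the $\mu$-mass below a child $C'$ is at most
$$\big(P(C)+Q(C)\big)\min\{P(C'\mid C),Q(C'\mid C)\}.$$
At each depth the factors $P(C)+Q(C)$ sum to at most $2$. So it suffices to prove (a) and (b) for one cell, in the notation of Section B.1. Let $r^P$ and $r^Q$ be the two counts in step 5, before multiplication by $t+1$.

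(a) Given $x,T,t$, the second moment of $Z$ is
$$(t+1)^2\big[D_t^2+\operatorname{Var}(r^P\mid x,T)+\operatorname{Var}(r^Q\mid x,T)\big].$$
Lemma 8 bounds the first term. For the second, use $\mu\le P$, the law of total variance and Lemma 7. The third is symmetric. Averaging over $m$ and $t$ gives
$$\frac1H\sum_{t\le B}\frac{t+1}t\cdot O\Big(\frac{k(I^2+\log2t)}t\Big)=O(V).$$

(b) Since $\mu\le Q$, we may take $x\sim Q$. By (1) and (2),
$$\mathbb E[Y\mid T,t]=(t+1)\sum_eb_eq_e^t\le2k\le\lambda/2.$$
Chebyshev's inequality gives $\Pr[Y>\lambda\mid T,t]\le4(t+1)^2\operatorname{Var}(r^Q\mid T)/\lambda^2$. Average as in (a), using Lemma 7.

(c) Condition on the cell, on $T$, and on a full sequence $z^1,\dots,z^B$, so that only $t$ is random. The counts $r_t=|\bigcap_{j\le t}z^j\setminus S|$ are nonincreasing and at most $k$. Values of $Y$ in $(\lambda,2\lambda]$ contribute at most $2\lambda\Pr[Y>\lambda]$.

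If larger values are possible, let $t_0$ be the first index with $(t_0+1)r_{t_0}>2\lambda$. Then $t_0\ge2$ and $r_{t_0}\le r_{t_0-1}\le2\lambda/t_0$. Hence
$$\mathbb E[Y\mathbf 1_{Y>2\lambda}]\le\sum_{t=t_0}^B\frac{r_t}t\le\frac{2\lambda H'}{t_0}.$$
Every $t$ with $\lfloor t_0/2\rfloor\le t\le t_0$ has $(t+1)r_t>\lambda$. So
$$\Pr[Y>\lambda]\ge\frac1{\lfloor t_0/2\rfloor}-\frac1{t_0+1}\ge\frac1{t_0}.$$
The two contributions total at most $2\lambda(1+H')\Pr[Y>\lambda]$, which proves (c). ∎

### B.3 Correctness of $\mathsf{Ratio}$

Let $\varphi(x)=\min\{1,Q(x)/P(x)\}$.

**Lemma 11.** *There is an absolute constant $c_0\ge1$, independent of $c$, such that for $2^{-\ell}\le\gamma\le1/2$,*
$$\mathbb E_{x\sim P}\big(\mathsf{Ratio}(x,\gamma)-\varphi(x)\big)^2\le c_0\gamma.$$

*Proof.* Fix $x$. The parameter $\lambda$ of Algorithm 2 is at least $4k$.

*Underestimates are rare.* Let $L_j=(1-\theta Z_j)\mathbf 1_{Y_j\le\lambda}$. These variables are independent. They are nonnegative because $Z_j\le Y_j$ and $\theta\lambda\le1/4$. By Lemma 10(c) and the choice of $\theta$,
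$$\mathbb EL_j=1-\theta\,\mathbb EZ-\Pr[Y>\lambda]+\theta\,\mathbb E[Z\mathbf 1_{Y>\lambda}]\le1-\theta\,\mathbb EZ\le\exp(-\theta G/J).$$
For all $u\le1/2$ we have $\log(1-u)\ge-u-u^2$. So if the call does not abort, then $\prod_jL_j\ge\exp(-\theta\nu\widehat G/J)$. Markov's inequality gives
$$\Pr[\text{no abort and }\widehat G<G-1]\le\exp(-\theta\nu/J)\le\gamma.\tag{13}$$

*All other errors are proportional to $\psi$.* On $[G-1,\infty)$, the function $u\mapsto\min\{1,\exp(-u)\}$ is bounded by $3\psi$ and is $3\psi$-Lipschitz. So outside the event in (13), a call that does not abort differs from $\psi$ by at most $3\psi\min\{1,|\widehat G-G|\}$. A call that aborts differs from $\psi$ by exactly $\psi$. Since $\psi^2\le\psi$,
$$\mathbb E[(\mathsf{Ratio}-\psi)^2\mid x]\le\gamma+9\psi(x)\,\mathrm{err}(x),\tag{14}$$
where
$$\mathrm{err}(x)=\Pr[\text{abort}]+\mathbb E\min\{1,|\widehat G-G|\}^2\le2.$$

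For $v\ge0$ we have $\min\{1,|u+v|\}^2\le2u^2+2v$. Apply this with $u=\frac J\nu\sum_jZ_j-G$ and $v=\frac{J\theta}\nu\sum_jZ_j^2$ to get
$$\mathrm{err}(x)\le\nu\Pr[Y>\lambda\mid x]+2\Big(\frac{J^2}\nu+J\theta\Big)\mathbb E[Z^2\mid x].$$

*Averaging over $x$.* Lemma 9 lets us replace $P\psi$ by $\mu$. Lemma 10 then gives
$$\sum_xP(x)\psi(x)\,\mathrm{err}(x)\le12\gamma+O\Big(\frac{\nu V}{\lambda^2}+\frac{J^2V}\nu+J\theta V\Big).$$
The parameters satisfy $\nu V/\lambda^2\le2\gamma$ and $J^2V/\nu\le J\theta V\le\gamma$. So (14) averages to $O(\gamma)$ under $P$.

Finally, $\mathbb E_P(\psi-\varphi)^2\le\sum_x|P\psi-\mu|\le6\gamma$ by Lemma 9. Combining the two bounds proves the lemma. ∎

### B.4 Correctness of $\mathsf{DeleteEst}$

By (11), $\mathbb E_P\varphi=1-d_{\rm TV}(P,Q)$. The bound of Lemma 11 also holds trivially for $\gamma=1$.

The expectations of the $A_j$ telescope to $\mathbb E\,\mathsf{Ratio}(x,2^{-\ell})$. So the squared bias of the output is at most $c_02^{-\ell}$.

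Each difference at level $j$ has second moment at most $2c_0(2^{-j}+2^{1-j})=6c_02^{-j}$. By independence, the variance of the output is at most
$$\sum_{j=1}^\ell\frac{6c_02^{-j}}{\ell\,2^{\ell-j}}=6c_02^{-\ell}.$$
Take $c=70c_0$. The mean squared error is then at most $\zeta^2/10$, so the error exceeds $\zeta$ with probability at most $1/10$.

### B.5 Sample Complexity

Let $L=\log(4nR/\zeta)$. Then $H$, $H'$ and $\ell$ are $O(L)$, while $J=O(RL)$ and $V=O(kL^2)$.

A probe makes at most $2\sum_{t\le B}\frac1{t+1}\le2H'$ queries in expectation. A call to $\mathsf{Ratio}$ at level $j$ makes $O(J^2VH'^2\ell^2\,2^j)$ probes, and there are $O(\ell\,2^{\ell-j})$ such calls. The expected total over all levels is
$$O\big(2^\ell\ell^4J^2VH'^3\big)=O\big(R^2k\,\zeta^{-2}L^{11}\big).$$

Cancel a run, returning $0$, if it would make more than ten times this many queries. The run then fails with probability at most $1/5$. The median of $O(\log(2/\delta))$ independent runs fails with probability at most $\delta$.

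All conditional queries, and their number, are determined by the initial samples $x\sim P$ and the algorithm's coins. So two batches suffice. The hypotheses are symmetric in $P$ and $Q$, so if one distribution is known we may call it $P$ and draw those samples ourselves. All queries to the unknown sampler are then fixed before any of its answers is seen. This proves Theorem 1. ∎
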